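# Resilient Quantized Control for Networked Switched Systems Without ACK: The Worst-Case Dwell-Time Threshold and the Slow-Switching Data Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much switching and denial-of-service (DoS) attack a noise-free switched linear system can tolerate when its state is sampled and quantized and no acknowledgment (ACK) signal is available. Let $\tau_s$ be the sampling period, and let $\tau_D$ and $T$ be the frequency and duration parameters of the attack. First, we prove that all plants with controllable modes can be stabilized at a finite data rate under dwell time $\tau_d$, for all chatter bounds, if and only if $\tau_d>\tau_s$ and

$$\frac1T+\frac{\tau_s}{\tau_D}+\min\Big\{\frac{\tau_s}{\tau_D},\frac1{\lceil\tau_d/\tau_s\rceil}\Big\}<1 .$$

Under average dwell time, the minimum is replaced by $\tau_s/\tau_d$. Second, we give an explicit sufficient alphabet size for such plants. On a scalar plant with average dwell time, it is within a constant factor of the size needed to handle all chatter bounds. Third, for modes that are only stabilizable, we give a stability criterion in terms of the unstable eigenvalues, and we determine the exact data rate needed for all chatter bounds under sufficiently slow switching. All lower bounds remain valid with ACK. Two examples illustrate the results.

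## I. Introduction

A switched system moves among finitely many modes according to a switching signal. When its feedback loop is closed over a network, the controller learns the state and the mode only at sampling instants. A switch between two samples therefore leaves it acting on the wrong model.

Limited bandwidth adds a quantization error to this mismatch. Liberzon [2] stabilized switched systems at a finite data rate under a sufficiently long dwell time, and disturbances were included in [3]. The mismatch time was analyzed in [4]. Berger and Jungers found the minimal data rate when the controller observes the mode [5]. They also treated unobserved switching with any positive average dwell time, by sampling fast enough [6]. With an observed mode, controllable subsystems are known to tolerate fast switching [7]. Relations between the sampling period and the average dwell time that ensure controllability at a finite data rate appear in [8]. None of these works involves an attacker.

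For networked systems, DoS attack is usually described by the frequency and duration constraints of De Persis and Tesi [9]. For a single mode, Feng and Tesi [10] reached the best possible condition, $1/T+\tau_s/\tau_D<1$. Quantized versions with ACK were given in [11], [12]. Liu et al. [13] removed the ACK by using a deadbeat controller whose effect reveals packet losses.

Recently, sufficient conditions have been obtained for switched systems under both quantization and DoS attack [1], [14], [15]. The closest work is that of Zhao, Zuo, Wang, Zhang and Shi [1]. Their main result, Theorem 1, needs an ACK signal and an odd number $N>\max_p\|e^{A_p\tau_s}\|$ of levels per coordinate. It also needs a dwell time that depends on the matrices, the gains and the longest asynchronous interval. Their ACK-free results additionally assume switching at sampling instants and an intermittent attack.

To our knowledge, no matching necessary conditions are known in this setting. Two questions therefore arise. How short can the dwell time be, and how few symbols are enough? The contributions are as follows.

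1) For controllable modes, we find the exact worst-case region of dwell times and attack parameters (Theorem 1). It involves no system matrix and is attained without ACK. This extends the threshold of [10] to switched systems.

2) For controllable modes, one explicit inequality replaces the two conditions of [1, Theorem 1] (Theorem 2). On a scalar plant with average dwell time, if $M$ symbols suffice for all chatter bounds, then our strategy needs at most $6(M+1)$ (Theorem 3).

3) For stabilizable modes, which is the class treated in [1], we give an ACK-free criterion based on the unstable eigenvalues (Theorem 4). It leads to the exact data rate under sufficiently slow switching (Theorem 5).

The lower bounds hold once the chatter bounds are large enough. Theorem 1 is exact over the class of plants, and a particular plant may tolerate more. Our controller differs from that of [1], so we do not claim that the constants in Theorems 2 and 4 are better for every parameter choice.

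**Table I. Notation**

| Symbol | Definition |
|---|---|
| $\lVert\cdot\rVert$, $\log$, $z^+$ | infinity norm, natural logarithm, $\max\{z,0\}$ |
| $t_k=k\tau_s$ | sampling instants |
| $f=\tau_s/\tau_D$, $\ \delta=1/T+f$ | attack rate per period, bound on the loss rate |
| $\nu=\tau_s/\tau_d$, $\ d=\lceil\tau_d/\tau_s\rceil$ | switching rate per period, dwell time in periods |
| $\theta=1-\delta-\nu$ | guaranteed fraction of clean periods |
| $n_0,\kappa,N_0$ | chatter bounds |
| $\zeta=\kappa/\tau_s+n_0+1$ | bound on excess packet losses |

## II. Problem Formulation

The plant is

$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(t)\in\mathbb R^n,\quad \|x(0)\|\le E_0, \tag{1}$$

where $E_0>0$ is known. The signal $\sigma$ takes values in $\{1,\dots,m\}$ and is piecewise constant and right-continuous.

**Definition 1.** The signal $\sigma$ has *dwell time* $\tau_d$ if its switches are at least $\tau_d$ apart. It has *average dwell time* $\tau_d$ [16] if every interval $(s,t]$ contains at most $N_0+(t-s)/\tau_d$ switches.

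The first property implies the second with $N_0=1$. We call $[t_k,t_{k+1}]$ *period* $k$. It is a *switching period* if a switch lies in $(t_k,t_{k+1}]$.

### A. Quantizers

At $t_k$ the encoder knows the samples $x(t_j)$ and $\sigma(t_j)$ for $j\le k$. It also knows which earlier periods were switching periods; for dwell time $\tau_d\ge\tau_s$, the mode samples already reveal this. It sends *packet* $k$, which consists of $\sigma(t_k)$ and one of $M$ symbols.

The uniform quantizer with $N$ levels and range $E$ cuts the cube $\|x\|\le E$ into $N^n$ equal cubes. It returns the center $c$ of one containing $x$. Thus

$$\|x-c\|\le E/N,\qquad \|c\|\le(1-1/N)E. \tag{2}$$

For odd $N$ the origin is a center, and consequently $\|c\|\le2\|x\|$.

### B. DoS Attack via a Network

The attack occupies disjoint sets $\{h_i\}\cup[h_i,h_i+\tau_i)$. Packet $k$ is *lost* if $t_k$ lies in one of them, and is *received* otherwise. As in [1], [9], we impose two constraints for all $t>s\ge0$, with $\tau_D>0$ and $T>1$.

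**Assumption 1 (Frequency).** At most $n_0+(t-s)/\tau_D$ attacks start in $[s,t)$.

**Assumption 2 (Duration).** The attacked part of $[s,t)$ has length at most $\kappa+(t-s)/T$.

Period $k$ is *clean* if packet $k$ is received and the period is not a switching period. The first claim below is standard; see [11].

**Lemma 1 (Packet count).** Among any $\ell$ consecutive packets, at least $(1-\delta)\ell-\zeta$ are received. Under average dwell time, any $\ell$ consecutive periods include at most $\nu\ell+N_0$ switching periods and at least $\theta\ell-\zeta-N_0$ clean ones.

*Proof.* At most $n_0+f\ell+1$ attacks meet $[t_k,t_{k+\ell})$. A piece of length $w$ contains at most $w/\tau_s+1$ sampling instants. Hence at most $\delta\ell+\zeta$ packets are lost. The remaining claims follow from Definition 1. ∎

Call a set $\mathcal S$ of indices *regular with density* $\rho$ if $|\mathcal S\cap[0,k)|-\rho k$ is bounded in $k$.

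**Lemma 2 (Extremal attacks).** If $n_0$ and $\kappa$ are large enough, the following admissible attacks exist.

(a) An attack whose received indices are regular with density $(1-\delta)^+$.

(b) If $d\ge2$ and $\delta+\min\{f,1/d\}\ge1$, an attack whose received indices include $0$ and are at least $d$ apart.

*Proof.* Suppose $\mathcal L$ and $\mathcal J\subset\{k:k,k+1\in\mathcal L\}$ are regular, with densities $l$ and $j$ satisfying $j\le1/T$ and $l-j\le f$. Jam $t_k$ for $k\in\mathcal L$, and jam $[t_k,t_{k+1}]$ for $k\in\mathcal J$. The components of this set are bounded because $j<1$. Prolong the $i$th component, $i\ge1$, to a half-open interval by adding the length $2^{-i}\tau_s$.

Exactly the packets in $\mathcal L$ are lost. Attacks start at the indices $k\in\mathcal L$ with $k-1\notin\mathcal J$, which form a regular set with density $l-j$. So Assumptions 1 and 2 hold with finite $n_0,\kappa$. It remains to choose $\mathcal L$ and $\mathcal J$.

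(a) If $\delta>1$, divide $f$ and $1/T$ by $\delta$. We may thus assume $\delta\le1$. Put $\alpha=1/(Tf)$ and $\alpha'=(1-\delta)/f$. Concatenate blocks $i=0,1,\dots$, where block $i$ has

- first $1+\lfloor(i+1)\alpha\rfloor-\lfloor i\alpha\rfloor$ lost indices;
- then $\lfloor(i+1)\alpha'\rfloor-\lfloor i\alpha'\rfloor$ received indices.

Let $\mathcal J$ contain all lost indices except the last of each block. The first $i$ blocks have total length $i/f+O(1)$. Hence $l=\delta$ and $j=1/T$.

(b) Put $\rho=\min\{f,1/d\}$, and let the received indices be $\lfloor i/\rho\rfloor$ for $i\ge0$. They are at least $d\ge2$ apart. So $l=1-\rho$, and $\{k:k,k+1\in\mathcal L\}$ is regular with density $1-2\rho$. Thin this set evenly to a regular set $\mathcal J$ with density $j=\min\{1/T,1-2\rho\}$. Then $l-j=\max\{1-\rho-1/T,\rho\}\le f$. ∎

### C. Controller

The controller chooses an integrable input on $[t_k,t_{k+1})$ from the packets received so far and their indices. As with the active controller of [1], this input need not be constant. A deterministic encoder and controller together form a *scheme with $M$ symbols*.

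Our strategies use deadbeat control on a window of length $\vartheta\in(0,\tau_s]$. Define

$$W_p=\int_0^\vartheta e^{-A_ps}B_pB_p^\top e^{-A_p^\top s}\,ds,\qquad F_p(s)=-B_p^\top e^{-A_p^\top s}W_p^\dagger ,$$

where $\dagger$ denotes the pseudoinverse. The range of $W_p$ is the controllable subspace $\mathcal R_p$ of mode $p$. If packet $k$ is received, with mode $p$ and decoded value $c_k\in\mathcal R_p$, then

$$u(t_k+s)=F_p(s)c_k,\qquad 0\le s<\vartheta. \tag{3}$$

At all other times $u=0$.

### D. Control Strategies

Three quantizers are combined with (3).

- **Strategy I:** a uniform quantizer whose range follows a fixed schedule.
- **Strategy II:** a uniform quantizer with an adaptive range and a counter modulo three.
- **Strategy III:** a box quantizer adapted to the spectrum of the active mode.

None of them uses ACK. In the lower bounds, by contrast, the encoder may know the entire past of $x$, $\sigma$ and the attack.

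### E. Main Objective

**Definition 2.** A scheme *stabilizes* (1) if there are $C,\omega>0$ such that $\|x(t)\|\le Ce^{-\omega t}E_0$ for all $t\ge0$ and all admissible initial states, switching signals and attacks.

We seek conditions under which such a scheme exists. Two of the lower bounds use an unstable version of [6, Example 1]:

$$\dot x=ax+(-1)^{\sigma}u,\qquad x\in\mathbb R,\quad\sigma\in\{1,2\},\quad a>0. \tag{4}$$

## III. Quantized Control Strategies for Controllable Modes

### A. Closed-Loop System

Choose $\bar a\ge0$ such that $\|e^{A_pt}\|\le e^{\bar at}$ for all $p$ and $t\ge0$; for example, $\bar a=\max_p\|A_p\|$. Put

$$\Gamma=e^{\bar a\tau_s},\qquad \Upsilon=\max_p\int_0^\vartheta e^{\bar a(\tau_s-s)}\max_q\|B_qF_p(s)\|\,ds .$$

The next lemma does not require controllability.

**Lemma 3 (One period).** Let $p=\sigma(t_k)$ and $c_k\in\mathcal R_p$.

(a) On period $k$, $\|x(t)\|\le\Gamma\|x(t_k)\|+\Upsilon\|c_k\|$. The last term is absent if packet $k$ is lost.

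(b) If packet $k$ is received and no switch lies in $(t_k,t_k+\vartheta)$, then $\|x(t_{k+1})\|\le\Gamma\|x(t_k)-c_k\|$.

(c) In a non-switching period, $x(t_{k+1})$ equals $e^{A_p\tau_s}(x(t_k)-c_k)$ if packet $k$ is received, and $e^{A_p\tau_s}x(t_k)$ if it is lost.

*Proof.* For any switching signal, the transition matrix over a time $s$ has norm at most $e^{\bar as}$. Variation of constants gives (a). If the mode is constant on the window, then

$$x(t_k+\vartheta)=e^{A_p\vartheta}\big(x(t_k)-W_pW_p^\dagger c_k\big)=e^{A_p\vartheta}(x(t_k)-c_k).$$

The input is zero for the rest of the period. This gives (b) and (c). ∎

By (c), the encoder can tell whether a packet arrived, provided that $c_k\neq0$ and the mode stayed fixed. Using the plant in place of an ACK is an idea from [13], [17]. In a switching period the test may fail, and Strategies II and III are built around this difficulty.

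### B. Strategy I

Call $(\tau_s,\tau_d,\tau_D,T)$ *tolerable* if a stabilizing scheme exists for every plant with controllable modes and all chatter bounds.

**Theorem 1 (Resilience threshold).**

(i) Under dwell time, the parameters are tolerable if and only if

$$\tau_d>\tau_s\quad\text{and}\quad\frac1T+\frac{\tau_s}{\tau_D}+\min\Big\{\frac{\tau_s}{\tau_D},\frac1{\lceil\tau_d/\tau_s\rceil}\Big\}<1. \tag{5}$$

(ii) Under average dwell time, they are tolerable if and only if

$$\frac1T+\frac{\tau_s}{\tau_D}+\frac{\tau_s}{\tau_d}<1. \tag{6}$$

When the relevant condition holds, Strategy I stabilizes the plant without ACK, and the origin is Lyapunov stable. When it fails and the chatter bounds are large enough, no scheme keeps the state of (4) uniformly bounded, even with ACK.

We first show that useful periods recur. Call period $k$ *effective* if it satisfies the hypothesis of Lemma 3(b).

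**Lemma 4 (Effective periods).** Take $\vartheta=\tau_d-(d-1)\tau_s$ under (5), and $\vartheta=\tau_s$ under (6). Then there is an integer $K$ such that any $K$ consecutive periods include an effective one.

*Proof.* Under (6), clean periods are effective, so Lemma 1 applies.

Under (5), suppose that $\ell$ consecutive periods include no effective one. Let $g$ of their packets be received. Each of these packets has a switch inside its window. If $k<k'$ are two of them, then $\tau_d<(k'-k)\tau_s+\vartheta$, so $k'-k\ge d$. Hence $g\le\ell/d+1$.

Since $d\ge2$, a packet is lost between any two received ones, so an attack starts between them. Hence also $g\le n_0+f\ell+1$. Lemma 1 now gives

$$(1-\delta)\ell-\zeta\le\min\{f,1/d\}\,\ell+n_0+1 .$$

By (5), this bounds $\ell$. ∎

*Proof of Theorem 1. Sufficiency.* Put $\Lambda=\Gamma+2\Upsilon$ and choose an odd $N\ge2\Lambda^{2K}$. Strategy I quantizes $x(t_k)$ with $N$ levels and range $\Lambda^K2^{-\lfloor k/K\rfloor}E_0$. Both ends know this range in advance.

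Suppose $\|x(t_{iK})\|\le2^{-i}E_0$. If the quantizer is not saturated at $t_k$, then $\|c_k\|\le2\|x(t_k)\|$. Lemma 3(a) then gives $\|x(t)\|\le\Lambda\|x(t_k)\|$ on period $k$. It follows that no saturation occurs in periods $iK,\dots,(i+1)K-1$.

One of these periods is effective. At its end, $\|x\|\le\Gamma\Lambda^K2^{-i}E_0/N$. At most $K-1$ periods remain, so

$$\|x(t_{(i+1)K})\|\le\Lambda^{2K}2^{-i}E_0/N\le2^{-i-1}E_0 .$$

Induction gives exponential decay. Lyapunov stability follows from this decay and the bound $\|x(t)\|\le\Lambda^k\|x(0)\|$ on $[0,t_k]$.

*Necessity.* Fix an attack as follows:

- no attack, if (5) fails and $d=1$;
- the attack of Lemma 2(b), if (5) fails and $d\ge2$;
- the attack of Lemma 2(a), if (6) fails.

Given $k\ge1$, let $0=s_0<\dots<s_J=t_k$ consist of $0$, the reception instants in $(0,t_k)$, and $t_k$. For $0<\varepsilon<\tau_s$, consider signals that switch only at instants $s_j+\varepsilon$ with $j<J$. In the first two cases they have dwell time $d\tau_s\ge\tau_d$. In the third they have average dwell time $\tau_d$ for a fixed $N_0$, because $(1-\delta)^+\le\nu$.

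A given scheme can produce only finitely many inputs on $[0,t_k]$. Choose $\varepsilon$ so that each of them satisfies

$$\sum_{j<J}\int_{s_j}^{s_j+\varepsilon}|u|\,dt\le E_0/2 .$$

Let $x(0)=E_0$ and $y=e^{-at}x$, so that $\dot y=(-1)^\sigma e^{-at}u$. The input on $[s_j,s_{j+1})$ is already determined at $s_j$. Without a switch, let $y$ change by $v$ on this interval and by $v_\varepsilon$ on $[s_j,s_j+\varepsilon]$. With a switch at $s_j+\varepsilon$, the change on the whole interval is $2v_\varepsilon-v$.

The larger of $v$ and $2v_\varepsilon-v$ is at least $v_\varepsilon$. Choosing the larger one for each $j$ gives $y(t_k)\ge E_0/2$. Thus $x(t_k)\ge e^{at_k}E_0/2$, and $k$ is arbitrary. ∎

**Remark 1.** As $\tau_d\to\infty$, both conditions become the condition $\delta<1$ of [10]. If $1/T+2\tau_s/\tau_D<1$, then (5) admits every dwell time greater than one sampling period, however long individual attacks may be. To exploit fast switching, the attacker must isolate every received packet, and this costs one new attack per packet.

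**Remark 2.** Controllability cannot be weakened to stabilizability in Theorem 1. Take $B_p=0$ and two Hurwitz matrices that are destabilized by periodic switching. Multiplying both by a small constant makes the destabilizing dwell time arbitrarily long.

### C. Strategy II

Strategy I may use a very large alphabet. We now adapt the range to obtain an explicit size. From here on, $\vartheta=\tau_s$ and $\sigma$ has average dwell time $\tau_d$.

Fix $N\ge2$ and $\eta\in(0,1)$, and put $\bar\Gamma=\Gamma+(1-1/N)\Upsilon$. The encoder quantizes $x(t_k)$ with $N$ levels and range $E_k$. If the resulting center is zero, both ends replace it by $(\eta E_k/N,0,\dots,0)^\top$. By (2), the decoded value satisfies

$$c_k\ne0,\qquad\|x(t_k)-c_k\|\le(1+\eta)E_k/N,\qquad\|c_k\|\le(1-1/N)E_k. \tag{7}$$

At $t_{k+1}$, with $p=\sigma(t_k)$, the encoder selects the first case that applies.

- **Case 1:** period $k$ is not a switching period and $x(t_{k+1})=e^{A_p\tau_s}(x(t_k)-c_k)$.
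- **Case 2:** $\|x(t_{k+1})\|>\Gamma E_k$.
- **Case 3:** otherwise.

It then updates the range and a counter $o_k\in\mathbb Z/3\mathbb Z$, with $o_0=0$:

$$(E_{k+1},o_{k+1})=\begin{cases}\big((1+\eta)\Gamma E_k/N,\ o_k+1\big)&\text{Case 1},\\ \big(\bar\Gamma E_k,\ o_k-1\big)&\text{Case 2},\\ \big(\Gamma E_k,\ o_k\big)&\text{Case 3}.\end{cases} \tag{8}$$

Packet $k$ carries the cell index and $o_k$, so $M=3N^n$. The counter plays the role of the sequence bit in the alternating-bit protocol [18].

**Lemma 5 (Error bound and uniformity).** For every $k$, $\|x(t_k)\|\le E_k$, and the decoder can compute $E_k$ whenever packet $k$ is received. Case 1 occurs exactly in clean periods. Case 2 occurs only in switching periods.

*Proof.* Assume that the claims hold up to $t_k$. Since $c_k\neq0$, Lemma 3(c) shows that Case 1 occurs exactly when period $k$ is clean. If packet $k$ is lost, Lemma 3(a) excludes Case 2. So every lost packet gives Case 3, and Case 2 requires a switch.

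The bound at $t_{k+1}$ follows from (7) and Lemma 3 in Cases 1 and 2. In Case 3 it holds by definition.

Now suppose that packet $k+1$ is received, and let $j\le k$ be the previous received index. Periods $j+1,\dots,k$ all gave Case 3. Therefore $o_{k+1}-o_j$ identifies the case of period $j$, and (8) determines $E_{k+1}$. If there is no previous received index, then $E_{k+1}=\Gamma^{k+1}E_0$. ∎

**Theorem 2 (Stability).** Let all modes be controllable, and suppose that

$$\Big(1-\frac1T-\frac{\tau_s}{\tau_D}-\frac{\tau_s}{\tau_d}\Big)\log N>\log\Gamma+\frac{\tau_s}{\tau_d}\log\frac{\bar\Gamma}{\Gamma}. \tag{9}$$

For sufficiently small $\eta$, Strategy II stabilizes (1) without ACK. The same scheme works for all chatter bounds.

*Proof.* Lemmas 1 and 5 give

$$\log\frac{E_k}{E_0}\le k\log\Gamma-(\theta k-\zeta-N_0)\log\frac N{1+\eta}+(\nu k+N_0)\log\frac{\bar\Gamma}{\Gamma}.$$

By (9), the coefficient of $k$ is negative for small $\eta$. Finally, Lemma 3(a) gives $\|x(t)\|\le\bar\Gamma E_k$ on period $k$. ∎

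**Remark 3.** Since $\bar\Gamma\le\Gamma+\Upsilon$, condition (9) holds for large $N$ whenever (6) holds. If switches occur only at sampling instants, as in [1, Corollary 1], no period needs to be counted as switching. The same proof then gives the condition $(1-\delta)\log N>\log\Gamma$, with no dwell-time requirement.

For plant (4), we have $\Upsilon=\Gamma=e^{a\tau_s}$. Thus (9) becomes $\phi(N)>a\tau_s$, where

$$\phi(N)=(1-\delta)\log N-\nu\log(2N-1).$$

The same function governs the converse.

**Theorem 3 (Near-optimality).** Consider (4) with $\theta>0$. If $\phi(2M+1)<a\tau_s$ and the chatter bounds are large enough, no scheme with $M$ symbols keeps the state uniformly bounded, even with ACK. Consequently, if $M$ symbols suffice for every choice of chatter bounds, then Strategy II succeeds with $6(M+1)$ symbols.

*Proof.* The adversary keeps a budget of switches. It spends one only when the controller commits to a large input. We weight the budget exponentially, in the spirit of Berlekamp's volume argument [19].

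*Step 1: the weight.* Put

$$L=2M+1,\qquad Z=2L-1,\qquad \pi=\frac{\nu}{1-\delta}\in(0,1).$$

Since $\phi(L)<a\tau_s$, we can choose $\Lambda>\max\{1,LZ^{-\pi}\}$ with $(1-\delta)\log\Lambda<a\tau_s$. Next choose $\varepsilon>0$ with $L(Z^{-\pi}+\varepsilon Z)\le\Lambda$. Then choose $\bar b\ge2$ with $Z^{-\bar b}\le(\Lambda-1)\varepsilon$. For $b\le\bar b$, define

$$G(b)=Z^{-b}+\varepsilon,\qquad b^{\uparrow}=\min\{b+\pi,\bar b\},\qquad b^{\downarrow}=b+\pi-1 .$$

Because $1+Z=2L$,

$$G(b^\uparrow)+G(b^\downarrow)\le2LZ^{-\pi}Z^{-b}+2\varepsilon+Z^{-\bar b}\le2\Lambda G(b). \tag{10}$$

For $b\le1$ we also have

$$LG(b^\uparrow)\le LZ^{-b}(Z^{-\pi}+\varepsilon Z)\le\Lambda G(b). \tag{11}$$

*Step 2: indistinguishable histories.* Use the attack of Lemma 2(a). Its reception instants satisfy $s_j=j\tau_s/(1-\delta)+O(1)$. As before, put $y=e^{-at}x$.

We construct families $\mathcal F_j$ of closed-loop histories on $[0,s_j]$, together with budgets $b_j\in[-1,\bar b]$. All members of $\mathcal F_j$ deliver the same packets before $s_j$ and have the same mode at $s_j$. Let $S_j$ be their set of values $y(s_j)$. With $c=Z/(2L-2)$, define

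$$\rho_j=\begin{cases}\sup\{|y|:y\in S_j\}&\text{if } b_j\ge0,\\ c\cdot(\text{outer Lebesgue measure of }S_j)&\text{if } b_j<0.\end{cases}$$

Start with $b_0=0$ and one switch-free history with $y(s_0)\ne0$. Such a history exists because the input before $s_0$ is independent of $x(0)$. We claim that the construction can be continued so that

$$\frac{\rho_{j+1}}{G(b_{j+1})}\ge\frac{\rho_j}{\Lambda G(b_j)}. \tag{12}$$

Write $b=b_j$ and $\rho=\rho_j$. Divide $\mathcal F_j$ into at most $M$ classes according to the symbol sent at $s_j$. Within a class, the input on $[s_j,s_{j+1})$ is the same. Without a switch, this input adds some number $v$ to $y$. With one switch in $(s_j,s_{j+1})$, continuity shows that it can add any number in $(-|v|,|v|)$.

*Suppose $b<0$.* Keep a class carrying at least $1/M$ of the outer measure. Do not switch, and set $b_{j+1}=b^\uparrow$. Any set of reals has supremum of $|y|$ at least half its outer measure. Whatever the sign of $b^\uparrow$, we therefore have $\rho_{j+1}\ge\rho/(2cM)$. Since $2cM=(4M+1)/2\le L$, inequality (11) gives (12).

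*Suppose $b\ge0$.* Keep a class on which the supremum is still $\rho$. If

$$\rho-|v|\ge\frac{\rho\, G(b^\uparrow)}{\Lambda G(b)},$$

do not switch, and set $b_{j+1}=b^\uparrow$. Then (12) holds.

Otherwise $v\neq0$, because $G(b^\uparrow)\le G(b)$. Extend the class by one switch at every possible time in $(s_j,s_{j+1})$, and set $b_{j+1}=b^\downarrow$. By (10),

$$\rho+|v|>\frac{\rho\, G(b^\downarrow)}{\Lambda G(b)} .$$

It now suffices to show that $\rho_{j+1}\ge\rho+|v|$. This is immediate if $b^\downarrow\ge0$. If $b^\downarrow<0$, then $b<1$, and (11) gives $|v|>(1-1/L)\rho$. Hence $\rho_{j+1}\ge2c|v|>\rho+|v|$. This proves (12).

*Step 3: admissibility and growth.* Every constructed history has at most $\bar b+1+\pi(j-i)$ switches between $s_i$ and $s_j$. Moreover, $\pi(j-i)=(s_j-s_i)/\tau_d+O(1)$, and the gaps $s_{j+1}-s_j$ are bounded. So these histories have average dwell time $\tau_d$, with an $N_0$ independent of the scheme.

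On $[-1,\bar b]$, the function $G$ is bounded above and away from zero. By (12), the supremum of $|x(s_j)|$ over $\mathcal F_j$ is at least a positive constant times $e^{as_j}\Lambda^{-j}$. This tends to infinity.

For the last assertion, the first gives $\phi(2M+1)\ge a\tau_s>0$. The function $\phi$ is convex in $\log N$, and $\phi(1)=0$. Hence $\phi(2M+2)>a\tau_s$, and Theorem 2 applies with $N=2M+2$. ∎

## IV. Quantized Control Strategy for Stabilizable Modes

We now assume only that every mode is stabilizable. The quantizer will spend its symbols on the directions that need them. Time-varying Jordan coordinates were used for this purpose in [11], [20].

### A. Strategy III

Write the real Jordan form as $V_p^{-1}A_pV_p=\Delta_p+Q_p$. Here $\Delta_p=\operatorname{diag}(\lambda_{p,i})$ contains the real parts of the eigenvalues. The matrix $Q_p$ commutes with $\Delta_p$ and has purely imaginary spectrum. Put

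$$H=\tau_s\max_p\sum_i\lambda_{p,i}^+ .$$

Let $-\gamma/\tau_s$ be the largest real part of an uncontrollable eigenvalue of any mode. Thus $\gamma>0$, with $\gamma=\infty$ if all modes are controllable. Define

$$I_p=\{i:\tau_s\lambda_{p,i}>-\gamma\}.$$

The coordinate subspace indexed by $I_p$ is invariant under $Q_p$. Its image under $V_p$ lies in $\mathcal R_p$, because all eigenvalues of $A_p$ on $\mathbb R^n/\mathcal R_p$ have real part at most $-\gamma/\tau_s$.

Choose $\chi\ge0$ such that

$$\varrho=\max_p\|V_p^{-1}\|\sup_{\ell=0,1,\dots}e^{-\chi\ell}\|V_pe^{Q_p\ell\tau_s}\|<\infty .$$

Every $\chi>0$ works, and $\chi=0$ works if all $A_p$ are diagonalizable over $\mathbb C$. Assume $\delta<1$. Fix integers $N\ge2$ and $r\ge1$, and a number $\eta\in(0,1)$.

**Quantization region.** The region is the box

$$\mathcal B_k=\{P_k\xi:|\xi_i|\le w_{k,i}\text{ for all }i\},$$

with radius bound $\rho_k=\|P_k\|\,\|w_k\|$. To *restart from $E$* at $t_k$ means to set $P_k=V_p$ and all $w_{k,i}=\|V_p^{-1}\|E$, where $p=\sigma(t_k)$. At $t_0$ we restart from $E_0$.

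**Encoding.** Let $p=\sigma(t_k)$, and start with $w'=w_k$. Repeat the following *cut* $r$ times: divide a largest $w'_i$ with $i\in I_p$ by $N$, breaking ties by the smallest index. This partitions the box into $N^r$ cells with half-widths $w'$.

The encoder sends the index of a cell containing $P_k^{-1}x(t_k)$. Let $\xi^*$ be its center. If $\xi^*=0$, replace its $i$th coordinate by $\eta w'_i$, where $i=\min I_p$. Set $c_k=P_k\xi^*$, a nonzero point of $\mathcal R_p\cap\mathcal B_k$. If $I_p$ is empty, set $w'=w_k$ and $c_k=0$ instead.

**Update.** After a switching period, restart from $(\Gamma+\Upsilon)\rho_k$. After any other period, set

$$P_{k+1}=P_ke^{Q_p\tau_s},\qquad w_{k+1}=(1+\eta)e^{\Delta_p\tau_s}\begin{cases}w'&\text{packet }k\text{ received},\\ w_k&\text{packet }k\text{ lost}.\end{cases} \tag{13}$$

**Header.** Put $D=\lfloor\zeta/(1-\delta)\rfloor+1$. For each of the preceding $D$ periods, the packet reports its initial mode and whether it was a switching period. Thus $M\le(2m)^DN^r$. Under dwell time $\tau_d\ge D\tau_s$, this header describes at most one switch. Similar switching information accompanies the cell index in [1].

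**Lemma 6 (Error bound and uniformity).** For every $k$, $x(t_k)\in\mathcal B_k$. The encoder can compute $(P_k,w_k)$ without ACK, and the decoder can compute it whenever packet $k$ is received.

*Proof.* We use induction. In a switching period, Lemma 3(a) gives $\|x(t_{k+1})\|\le(\Gamma+\Upsilon)\rho_k$. The restart is therefore valid, and it does not depend on whether packet $k$ arrived.

In a non-switching period, we have $e^{A_p\tau_s}P_k=P_{k+1}e^{\Delta_p\tau_s}$. The $i$th coordinate of $P_k^{-1}(x(t_k)-c_k)$ has modulus at most $(1+\eta)w_i'$. So Lemma 3(c) gives $x(t_{k+1})\in\mathcal B_{k+1}$. It also tells the encoder which line of (13) applies, unless $I_p$ is empty, in which case the two lines agree.

The updates do not depend on the cell indices. The decoder knows which packets arrived, and any $D$ consecutive packets include a received one by Lemma 1. The headers therefore supply everything needed to reproduce the updates. ∎

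Define

$$\mu=(\Gamma+\Upsilon)\,\varrho\,N^{n-1}\exp\Big(H+\frac{H\zeta}{1-\delta}\Big).$$

This constant satisfies $\mu\ge1$ and is independent of $r$ and $\tau_d$.

**Theorem 4 (Stability).** Let all modes be stabilizable. Suppose that $\theta>0$ and

$$r\log N>\frac H{1-\delta}+\frac{n(\nu\log\mu+\chi)}{\theta},\qquad \theta\gamma>\nu\log\mu+\chi. \tag{14}$$

For sufficiently small $\eta$, Strategy III stabilizes (1) without ACK. The second inequality is automatic when all modes are controllable.

The proof rests on a backlog estimate of the kind used for longest-queue-first scheduling. Put

$$\beta=\min\Big\{\gamma,\ \frac1n\Big(r\log N-\frac H{1-\delta}\Big)\Big\}.$$

**Lemma 7 (Convergence between switches).** Suppose that $\beta>0$. Let a restart from $E$ at $t_j$ be followed by $\ell$ non-switching periods, in which $g$ packets are received. Then

$$\rho_{j+\ell}\le\frac{\mu}{\Gamma+\Upsilon}\,e^{(\chi+\eta)\ell-\beta g}E. \tag{15}$$

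*Proof.* Let $p$ be the mode. After $l$ of these periods, with $g_l$ packets received, put

$$z_i=\log\frac{w_{j+l,i}}{\|V_p^{-1}\|E}-l\log(1+\eta)+\beta g_l .$$

Initially all $z_i$ are zero. For $i\notin I_p$, each period adds at most $-\gamma+\beta\le0$. Hence $z_i\le0$ for these indices.

For the indices in $I_p$, split a period with a received packet into three phases:

1. add $\beta$ to every $z_i$;
2. subtract $\log N$ from a largest $z_i$, and do this $r$ times;
3. add $\tau_s\lambda_{p,i}$ to each $z_i$.

A period with a lost packet consists of phase 3 alone. Consider

$$\Psi=\sum_{i\in I_p}(z_i+\log N)^+ .$$

Phase 1 raises $\Psi$ by at most $n\beta$, and phase 3 by at most $H$. A cut lowers $\Psi$ by exactly $\log N$ whenever the largest $z_i$ is nonnegative.

Call a period *slack* if the largest $z_i$ is negative just before one of its cuts. At the end of a slack period, $\Psi\le n\log N+H$. The same bound holds initially.

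Let $\ell'$ periods follow the last slack one, with $\ell'=\ell$ if there is none. Let $g'$ of their packets be received. Lemma 1 gives $g'\ge(1-\delta)\ell'-\zeta$. At the end, therefore,

$$\begin{aligned}\Psi&\le n\log N+H+H\ell'-(r\log N-n\beta)g'\\&\le n\log N+H+H\Big(\ell'-\frac{g'}{1-\delta}\Big)\le n\log N+H+\frac{H\zeta}{1-\delta}.\end{aligned}$$

It follows that every $z_i$ is at most $(n-1)\log N+H+H\zeta/(1-\delta)$. Combining this with $\|V_p^{-1}\|\,\|P_{j+\ell}\|\le\varrho e^{\chi\ell}$ gives (15). ∎

*Proof of Theorem 4.* Condition (14) says that $\theta\beta>\nu\log\mu+\chi$. In particular, $\beta>0$. Apply Lemma 7 to each run of periods between restarts, including empty runs. By Lemma 1,

$$\rho_k\le\mu^{\nu k+N_0+1}\exp\big((\chi+\eta)k-\beta(\theta k-\zeta-N_0)\big)E_0 .$$

For small $\eta$, this decays exponentially. On period $k$, Lemmas 3 and 6 give $\|x(t)\|\le(\Gamma+\Upsilon)\rho_k$. ∎

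### B. Minimum Data Rate

When switching is slow, the header and even the mode can be sent within the same $M$ symbols.

**Theorem 5 (Data-rate threshold).** Let all modes be stabilizable, and let $M\ge2$.

(i) Suppose that

$$\Big(1-\frac1T-\frac{\tau_s}{\tau_D}\Big)\log M>H. \tag{16}$$

For all $n_0,\kappa$, there are a finite $\tau_d$ and an ACK-free scheme that stabilizes (1) under average dwell time $\tau_d$, for every $N_0$. Each packet consists of one of $M$ symbols and nothing else.

(ii) Suppose that $H>0$ and (16) fails. For large enough $n_0,\kappa$, no scheme with $M$ symbols stabilizes (1) under any dwell time, even with ACK.

*Proof.* (i) Take $N=M$ and $r=1$, so that $\beta>0$. Choose $\chi,\eta>0$ with $\chi+\eta<(1-\delta)\beta$, and put $K_0=D(\lceil\log_2m\rceil+1)$. Divide time into frames of $K>K_0$ periods. We maintain bounds $\bar E_i\ge\|x(t_{iK})\|$, starting with $\bar E_0=E_0$.

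During the first $K_0$ periods of frame $i$, the input is zero. The encoder sends $p=\sigma(t_{iK})$ in binary, followed by a bit that says whether the previous frame contained a switching period. Each bit is repeated $D$ times, so the decoder obtains all of them.

Both ends then restart Strategy III in mode $p$ from $\Gamma^{K_0}\bar E_i$. They run it for the rest of the frame as though no switch occurs, so no header is needed. If a switch does occur, the encoder sends arbitrary symbols until the frame ends.

If the frame has no switch, Lemmas 1 and 7 give

$$\|x(t_{(i+1)K})\|\le\mu\Gamma^{K_0}e^{\beta\zeta}e^{-((1-\delta)\beta-\chi-\eta)(K-K_0)}\bar E_i .$$

Fix $K$ so that the right-hand side is at most $\bar E_i/2$.

In every frame, the input is $\bar E_i$ times one of finitely many fixed functions. Hence there is $C_K\ge1$ such that $\|x(t)\|\le C_K\bar E_i$ throughout the frame, whatever the switching. Set $\bar E_{i+1}=C_K\bar E_i$ if the frame contains a switching period, and $\bar E_{i+1}=\bar E_i/2$ otherwise. The decoder learns this choice before it applies its next nonzero input.

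At most $N_0+iK\nu$ of the first $i$ frames contain a switching period. Thus

$$\bar E_i\le2^{-i}(2C_K)^{N_0+iK\nu}E_0 .$$

This decays exponentially whenever $\tau_d>K\tau_s\log_2(2C_K)$.

(ii) We use the classical volume argument [20]. Keep $\sigma$ at a mode $p$ that attains $H$, and use the attack of Lemma 2(a). Since $(1-\delta)^+\log M\le H$, a scheme produces only $O(e^{Hk})$ inputs on $[0,t_k]$.

Let $\mathcal U$ be the invariant subspace of $A_p$ associated with the eigenvalues of positive real part. Group the initial states in $\mathcal U\cap\{\|x\|\le E_0\}$ according to the input they generate. If the scheme is stabilizing, any two states $x,x'$ in one group satisfy

$$\|e^{A_pt_k}(x-x')\|\le2Ce^{-\omega t_k}E_0 .$$

On $\mathcal U$, the determinant of $e^{A_pt_k}$ is $e^{Hk}$. Each group therefore has outer volume $O(e^{-\omega t_k-Hk})$ in $\mathcal U$. Summing over the groups shows that a ball of positive volume has volume $O(e^{-\omega t_k})$. This is impossible for large $k$. ∎

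**Remark 4.** Even for one mode, Theorem 5 removes both the ACK and the blockwise integer bit allocation used in [11]. It also shows that ACK does not lower the slow-switching data rate.

**Remark 5.** Strategies II and III apply a nonzero input even when the state is zero. They achieve the uniform convergence of Definition 2, and we do not claim Lyapunov stability for them. The inputs (3) can be large when $\vartheta$ is small.

## V. Examples

Both examples use the parameters chosen for Strategy 1 in Example A of [1]: $\tau_s=0.05$, $\tau_D=1.2$ and $T=1.5$. Thus $f=1/24$ and $\delta=17/24$.

### A. Example A

Consider the two-mode helicopter model of [1]. That paper reports the dwell-time bound $\tau_d\ge2.5948$. It uses ACK and $3^4=81$ symbols.

The determinants of $[B_p\ \ A_pB_p]$ are approximately $-20.0$ and $-5.8$, so both modes are controllable. Since $\delta+f=3/4<1$, Theorem 1 admits every dwell time $\tau_d>0.05$, with a sufficiently large finite alphabet and no ACK. It also admits every average dwell time $\tau_d>6/35\approx0.171$.

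We next bound $H$. The sum of the moduli of the eigenvalues of a matrix is at most the sum of its singular values. That sum is at most the sum of the Euclidean column norms, which is below $7.3$ for both matrices $A_p$. Both traces equal $-1.7536$. Therefore

$$H\le0.05\cdot\frac{7.3-1.75}{2}<0.14<\frac7{24}\log2 .$$

By Theorem 5, one bit per packet suffices for a sufficiently long dwell time, with no ACK and no separate mode label. The shortest dwell time and the smallest alphabet are obtained in different regimes.

### B. Example B

Consider (4) with $a=1$, nine symbols and average dwell time $\tau_d$.

- For $\tau_d=0.30$, we have $\phi(3)\approx0.052>0.05$. Strategy II stabilizes the plant for all chatter bounds.
- For $\tau_d=0.22$, we have $\phi(19)\approx0.038<0.05$. By Theorem 3, no nine-symbol scheme succeeds once the chatter bounds are large.

The critical average dwell time for nine symbols therefore lies between $0.22$ and $0.30$. If any finite alphabet is allowed, it is exactly $6/35$ by Theorem 1.

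## VI. Conclusion

Quantized stabilization of noise-free switched linear systems under DoS attack has been studied without ACK. For controllable modes, the exact worst-case region of dwell times and attack parameters has been found. An explicit alphabet size has also been given, and it is optimal up to a constant factor on a scalar plant with average dwell time and arbitrary chatter bounds. For stabilizable modes, a spectral criterion has been derived, together with the exact data rate under sufficiently slow switching.

The exact data rate of a given multidimensional plant at a given finite dwell time remains open. Disturbances and input constraints are also left for future work.
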